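\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}
\title{Robust Jackson Network Games: The Exact Order of the Uncertainty That Destroys Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much uncertainty the $M/M/1$ delay game in Jackson networks can bear before its robust Nash equilibrium (RNE) ceases to be unique. Each node splits its traffic among $K\geq3$ classes and guards against an $\ell_p$ error, $2\leq p<\infty$, in the load that it observes. Let $r<1$ bound the total routing probability, and let $\eta\leq r$ bound the imbalance between classes in the expected number of visits of a packet to its entry node. The critical ratio of the error to the spare service rate, in the worst case over networks, is of order $1/(1+\Gamma)$, where $\Gamma=r\eta K^{1-1/p}/((p-1)(1-r))$. We prove uniqueness below this order and construct networks with several RNEs that attain it. For $\eta=0$, the RNE equals the nominal equilibrium whenever the queues remain stable. In that case, for nondegenerate equilibria and a ratio below $1/3$, the local stability of the proximal response algorithm has two sharp thresholds: $r=1/3$ for a prescribed proximal weight, and $r=1/\sqrt2$ when the weight is tuned to the network.
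\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elfish} nodes in a multiclass Jackson network interact through the packets that they forward to one another. Each node divides its external traffic among the classes so as to minimize its own queueing delay. That delay depends on the other nodes only through the aggregate load that they generate, so the model is an additively coupled game. Su and van der Schaar \cite{Su} showed that its Nash equilibrium (NE) is unique when a matrix of worst-case couplings has a small spectral radius.

Since loads are measured with error, a node may prefer to minimize its worst-case delay over an uncertainty region. This leads to the robust Nash equilibrium (RNE) \cite{AB}. Parsaeefard, Sharafat and van der Schaar \cite{PSS} studied additively coupled games in which the region is a norm ball around the observed aggregate. For utilities that are convex in the aggregate, they state that a $P$-matrix condition on the nominal game gives a unique RNE for every radius. They also propose a proximal response algorithm. In their simulations of Jackson networks, however, convergence deteriorates as the routing probability and the radius grow.

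Sufficient conditions that depend on the radius are known for power control games \cite{Anand,PS}. Recent work gives monotonicity certificates for strategically robust control \cite{VLM}, and existence results and a proximal scheme for games with an uncertain aggregate \cite{Feik}. For the Jackson game, we know of no necessary condition, and of no uniqueness guarantee beyond weak coupling. We therefore ask: 1) How far can the weak coupling conditions be relaxed? 2) Can uniqueness be independent of the radius, and if not, what is the critical radius? 3) Up to which routing probability can the proximal response algorithm be trusted?

We show that the nominal game needs no weak coupling: its NE is unique for every routing bound $r<1$. For the robust game with $K\geq3$ classes and $\ell_p$ balls, $2\leq p<\infty$, we find the critical radius up to absolute constants, uniformly in all parameters. For the Euclidean ball used in \cite{PSS}, the critical radius divided by the spare service rate is, in the worst case over networks,
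\[
\Theta\Big(\min\Big\{1,\frac{1-r}{r^2\sqrt K}\Big\}\Big).
\]
Hence, with enough classes, arbitrarily small uncertainty and arbitrarily weak routing together suffice to destroy uniqueness. With a larger radius, three nodes and three classes suffice, even under the $P$-matrix condition.

We then consider balanced networks, in which the probability that a packet returns to a node does not depend on its class. For nondegenerate equilibria and moderate uncertainty, we obtain the sharp thresholds $1/3$ and $1/\sqrt2$ for the local stability of the proximal response algorithm. A different distributed iteration converges globally whenever our sufficient condition (\ref{cond}) for uniqueness holds.

Our uniqueness proof starts from two known ideas. Maps that preserve order and sums are nonexpansive in $\ell_1$ \cite{CT}, and equilibria of networks with a substochastic routing matrix can be studied as fixed points of clipped flow equations \cite{HR,MCF}. Robustness destroys the order preservation. The main work is to measure this loss and to build networks that realize it.

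Section II describes the nominal game and Section III the robust game. Section IV gives the uniqueness condition, and Section V shows that it is tight. Section VI treats distributed algorithms, and Section VII concludes. The proofs are in the appendices.

\section{System Model}
There are $N$ nodes and $K$ classes. A packet of class $k$ served at node $m$ moves to node $n$ with probability $r^k_{nm}$, where $n=m$ is allowed, and otherwise leaves the network. We say that $r\in(0,1)$ is a \emph{routing bound} if $\sum_n r^k_{nm}\leq r$ for all $m$ and $k$. Let $R^k=[r^k_{nm}]$ and $\Theta^k=(I-R^k)^{-1}=[\nu^k_{nm}]$. We write $R$ and $\Theta$ for the operators that act class by class.

Node $n$ has demand $P_n>0$ and chooses its input rates in
\[
\mathcal A_n=\Big\{a_n\in\mathbb R_+^K:\sum_k a_n^k=P_n\Big\}.
\]
A minimum rate constraint gives the same game, because the delay increases with each rate. The loads satisfy $\lambda=a+R\lambda$, that is,
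\[
\lambda_n^k=\nu^k_{nn}a_n^k+f_n^k,\qquad f_n^k=\sum_{m\neq n}\nu^k_{nm}a_m^k .
\]
With service rates $\mu_n^k$, the \emph{slack} is $s_n^k=\mu_n^k-\lambda_n^k$. Node $n$ minimizes the delay $d_n=\sum_k1/s_n^k$. We assume that its least slack over all profiles is positive:
\[
\sigma_n=\min_k\Big(\mu_n^k-\sum_m\nu^k_{nm}P_m\Big)>0 .
\]

The number $\nu^k_{nn}\in[1,1/(1-r)]$ is the expected number of visits to $n$ by a class $k$ packet that enters there. We say that $\eta\in[0,r]$ is an \emph{imbalance bound} if
\begin{equation}\label{eta}
\nu^k_{nn}\geq(1-\eta)\nu^j_{nn}\qquad\forall n,j,k .
\end{equation}
Every network satisfies (\ref{eta}) with $\eta=r$. A network is \emph{balanced} if it satisfies (\ref{eta}) with $\eta=0$. This holds, for example, when the routing of each class is acyclic.

\textbf{Remark 1.} Let $T^{\max}$ have zero diagonal and off-diagonal entries $\max_k\nu^k_{nm}/\nu^k_{nn}$. The uniqueness conditions (C1) and (C2) of \cite{Su} require its spectral radius $\rho(T^{\max})$ to be below $1/2$ and $1$, respectively. The condition of \cite{PSS} is that a matrix $\Upsilon$ is a $P$-matrix. For the delay $d_n$, its entries are
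\[
\Upsilon_{nn}=\min_{a,k}\frac{2(\nu^k_{nn})^2}{(s_n^k)^3},\qquad
\Upsilon_{nm}=-\max_{a,k}\frac{2\nu^k_{nn}\nu^k_{nm}}{(s_n^k)^3}\quad(m\neq n).
\]
Since $-\Upsilon_{nm}/\Upsilon_{nn}\geq T^{\max}_{nm}$, this condition also forces $\rho(T^{\max})<1$.

\textbf{Remark 2.} After introducing $d_n$, the authors of \cite{PSS} replace it by the linear utility $\sum_ks_n^k$. Under that utility, a node's best responses do not depend on the other nodes. We keep the delay itself, as in \cite{Su}. The utility $-d_n$ is concave in $f_n$ and has nonzero third derivatives, so it lies outside the hypotheses of Theorems 2 and 4 in \cite{PSS}. Our results show how far their uniqueness and convergence conclusions extend to it.

\section{Robust Games}
Fix $2\leq p<\infty$. Following \cite{PSS}, node $n$ allows an error $z$ in $f_n$ with $\|z\|_p\leq\varepsilon_n$, and minimizes
\begin{equation}\label{Phi}
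\Phi_n(s_n)=\max_{\|z\|_p\leq\varepsilon_n}\sum_{k=1}^K\frac1{s_n^k-z^k}.
\end{equation}
The \emph{relative uncertainty} is $\delta=\max_n\varepsilon_n/\sigma_n$. We always assume $\delta<1$, so that the queues are stable for all profiles and errors. An RNE is a profile at which each $a_n$ minimizes (\ref{Phi}) over $\mathcal A_n$, given the other strategies.

\textbf{Definition 1.} The \emph{uncertainty tolerance} $\delta^*(r,\eta,K,p)$ is the supremum of all $d\in[0,1)$ with the following property. Every network with $K$ classes, routing bound $r$, imbalance bound $\eta$ and $\delta\leq d$ has a unique RNE, whatever its number of nodes.

We omit the index $n$ when a single node is considered. Put $\alpha=2/(p-1)\in(0,2]$ and $w^k=(\nu^k_{nn})^{1/2}$. For a maximizer $z$ in (\ref{Phi}), we call $y=s-z$ the worst-case slack.

\textbf{Lemma 1.} Let $\varepsilon<\min_ks^k$. 1) Every maximizer in (\ref{Phi}) satisfies
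\begin{equation}\label{z}
z^k=\theta\,(y^k)^{-\alpha},\qquad\theta=\varepsilon\Big(\sum_j(y^j)^{-\alpha p}\Big)^{-1/p}.
\end{equation}
2) If $3\varepsilon<\min_ks^k$, then (\ref{z}) has exactly one solution with $y>0$. It is smooth in $s$, and $\partial\Phi/\partial s^k=-(y^k)^{-2}$.
3) A strategy $a$ is a robust best response if, for some maximizer,
\begin{equation}\label{kkt}
a^k>0\ \Longrightarrow\ y^k/w^k=t,\qquad\text{where } t=\max_j\,y^j/w^j .
\end{equation}
If $3\varepsilon<\min_ks^k$, this condition is also necessary.
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\section{RNE Analysis: Existence and Uniqueness Conditions}
The best response depends on $f_n$, which aggregates the whole network. We work instead with the one-hop inflow. Let $b_n=\mu_n-(R\lambda)_n$, so that $s_n=b_n-a_n$.

\textbf{Lemma 2.} Let $\delta<1/5$ and fix a node. For every $b$ with $\min_kb^k\geq\sigma+P$, exactly one $a\in\mathcal A$ satisfies (\ref{kkt}) at $s=b-a$. The map $S(b)=b-a$ obeys
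\begin{equation}\label{lip}
\|S(b)-S(b')\|_1\leq\Big(1+\frac{12\,\eta K^{1-1/p}}{p-1}\cdot\frac{\delta}{1-5\delta}\Big)\|b-b'\|_1 .
\end{equation}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Routing contracts the $\ell_1$ norm by the factor $r$. Comparing this with (\ref{lip}) leads to the quantity
\[
\Gamma=\frac{r\,\eta\,K^{1-1/p}}{(p-1)(1-r)} .
\]

\textbf{Theorem 1.} Consider a network with routing bound $r$ and imbalance bound $\eta$. 1) It has exactly one RNE if
\begin{equation}\label{cond}
\delta<\frac1{5+12\Gamma}.
\end{equation}
In particular, its NE is unique. 2) If it is balanced, then for every $\delta<1$ the NE is its only RNE.
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Networks with Multiple RNEs}
\subsection{Construction}
Let $K\geq3$ and $0<\eta\leq r<1$. Take the least integer $L\geq1$ with $r^L\leq\eta$, and any $w>1$ with $1-w^{-2}\leq\eta$. Put $M_1=\lfloor(K-1)/2\rfloor$ and $M_2=K-1-M_1$. The classes are the elements of $\mathbb Z_K$, and the nodes are the pairs $(j,i)\in\mathbb Z_K\times\mathbb Z_L$. At node $(j,i)$ there are three types of classes.
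\begin{itemize}
\item Type 0 is class $j$. It is routed to $(j,i+1)$ with probability $r$.
\item Type 1 consists of classes $j+1,\dots,j+M_1$. Such a class $k$ is routed to $(k,i)$ with probability $r$.
\item Type 2 consists of the other $M_2$ classes. They return to $(j,i)$ with probability $1-w^{-2}$.
\end{itemize}
All other packets leave. The values of $\nu^k_{nn}$ for the three types are $1/(1-r^L)$, $1$ and $w^2$. Hence $r$ is a routing bound and $\eta$ is an imbalance bound.

All nodes have demand $P$, and the service rates depend only on the type. For $|\xi|\leq P/2$, let $a(\xi)$ be the profile in which every node spreads $P/2+\xi$ evenly over type 1 and $P/2-\xi$ evenly over type 2. The load of type 0 is then $\beta(P/2+\xi)$, where $\beta=r/(1-r)$. With subscripts now denoting types, the slacks are
\begin{equation}\label{slack}
s_0(\xi)=s_0(0)-\beta\xi,\qquad s_1(\xi)=s_1(0)-\frac{\xi}{M_1},\qquad s_2(\xi)=s_2(0)+\frac{w^2\xi}{M_2}.
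\end{equation}
Any positive triple $s(0)$ is obtained by a suitable choice of service rates.

The network contains a positive feedback loop. More traffic of type 1 congests the type 0 queues downstream. The worst-case error at those nodes then moves to type 0. This relieves type 1 more than type 2, so those nodes also send more traffic of type 1.

\subsection{Tightness of the Uniqueness Condition}
\textbf{Theorem 2.} Let $K\geq3$, $2\leq p<\infty$ and $0\leq\eta\leq r<1$. 1) If $\Gamma\geq111$, there is a network with routing bound $r$, imbalance bound $\eta$ and $\delta<37/\Gamma$ that has at least three RNEs. Two of them use disjoint sets of classes at every node. 2) For every value of $\Gamma$,
\begin{equation}\label{main}
\frac1{5+12\Gamma}\ \leq\ \delta^*(r,\eta,K,p)\ \leq\ \frac{112}{1+\Gamma}.
\end{equation}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Setting $p=2$ and $\eta=r$ gives the formula in Section I, and the network then has $K$ nodes. For example, with $K=3$ and $r=0.999$ we have $\Gamma>1728$, so a relative uncertainty below $2.2\%$ produces three RNEs.

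\textbf{Remark 3.} In the above network, every row of $T^{\max}$ sums to at least $rM_1$. Thus the conditions in Remark 1 cover all networks with routing bound $r$ only when $r=O(1/K)$, even without uncertainty. Theorem 1 covers every $r<1$.

\textbf{Remark 4.} For large $K$, the order of the tolerance is not monotone in $p$. The factor $K^{1-1/p}/(p-1)$ equals $\sqrt K$ at $p=2$, has order $K/\ln K$ at $p=\ln K$, and tends to zero as $p\to\infty$.

\subsection{Arbitrarily Weak Coupling}
For small $\Gamma$, (\ref{main}) only says that the tolerance has order one. This leaves open whether weak coupling gives uniqueness for all $\delta<1$, as it would if the conclusion of \cite[Theorem 2]{PSS} held for the delay. It does not, because the worst-case error can jump.

\textbf{Theorem 3.} Let $K=3$, $p=2$ and $0<\eta\leq r<1$. 1) There is a network with routing bound $r$, imbalance bound $\eta$ and $\delta<2/3$ that has two RNEs using different classes at every node. 2) If $\eta=r\leq1/4$, it can be chosen with three nodes and with $\Upsilon$ a $P$-matrix.
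\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Thus $\delta^*(r,\eta,3,2)$ equals $1$ at $\eta=0$ and is at most $2/3$ for every $\eta>0$. In the examples of Theorems 2 and 3, the demands are small compared with the service rates.

\section{Distributed Algorithms}
\subsection{The Proximal Response Algorithm}
In this algorithm, all nodes simultaneously compute
\begin{equation}\label{prox}
a_n^+=\arg\min_{x\in\mathcal A_n}\Big\{\Phi_n\big(s_n(x,a_{-n})\big)+\frac\tau2\|x-a_n\|_2^2\Big\}.
\end{equation}
The weight $\tau=1$ is used in \cite{PSS}, and $\tau=0$ gives the best response. We consider balanced networks with $\delta<1/3$. Their RNE is unique, so a failure cannot be attributed to multiple equilibria.

The RNE is \emph{nondegenerate} if $y^k/w^k<t$ for every unused class at every node. The map (\ref{prox}) is then smooth near the RNE. We call the RNE \emph{stable} if the Jacobian of this map has spectral radius below one, which gives linear convergence from nearby profiles. We call it \emph{unstable} if the spectral radius exceeds one.

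\textbf{Theorem 4.} Consider balanced networks with routing bound $r$, any numbers of nodes and classes, $\delta<1/3$, and a nondegenerate RNE.
1) If $r<1/3$, the RNE is stable for every $\tau\geq0$. If $r>1/3$, then for every $\tau\geq0$ there is such a network whose RNE is unstable.
2) If $r<1/\sqrt2$, the RNE of each such network is stable for all sufficiently large $\tau$. If $r>1/\sqrt2$, there is such a network whose RNE is unstable for every $\tau\geq0$.
The unstable examples exist for each $\delta\in[0,1/3)$.
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\subsection{Exchanging Load Estimates}
The barrier at $1/\sqrt2$ can be passed by exchanging messages with neighbors. Each node keeps an estimate $\lambda_n$ of its loads, initially zero, and sends it to its downstream neighbors. Using its incoming routing probabilities and its own values $\nu^k_{nn}$, it computes
\begin{equation}\label{iter}
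b_n=\mu_n-(R\lambda)_n,\qquad a_n=b_n-S_n(b_n),\qquad\lambda_n^+=\mu_n-S_n(b_n).
\end{equation}

\textbf{Proposition 1.} Under (\ref{cond}), the strategies in (\ref{iter}) converge to the RNE. In each round, the $\ell_1$ error of $\lambda$ is multiplied by at most
\[
q=r+(1-r)\frac{12\Gamma\delta}{1-5\delta}<1 .
\]
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Conclusions}
In the Jackson delay game with routing bound $r<1$, coupling alone never creates multiple equilibria. They require both uncertainty and an imbalance between classes. For $K\geq3$ and $2\leq p<\infty$, the critical relative uncertainty is $\Theta(1/(1+\Gamma))$, so condition (\ref{cond}) can be improved by at most a constant factor in terms of these parameters. In balanced networks with a nondegenerate RNE and $\delta<1/3$, the proximal response algorithm has the local stability thresholds $1/3$ and $1/\sqrt2$. We have not determined the best constants in (\ref{main}), the tolerance for $K=2$, or whether (\ref{prox}) converges globally below these thresholds.

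\appendices
\section{Proof of Lemma 1}
For $\varepsilon=0$, parts 1) and 2) are trivial, so let $\varepsilon>0$ in those parts.

1) The objective is strictly increasing in each $z^k$. Hence a maximizer is nonnegative and has $\|z\|_p=\varepsilon$. By the Lagrange condition, $(y^k)^{-2}$ is proportional to $(z^k)^{p-1}$. This gives $z>0$ and (\ref{z}).

2) In the variables $u^k=(z^k)^p$, we maximize $\sum_kh_k(u^k)$ over the simplex $\sum_ku^k=\varepsilon^p$, where
\[
h_k'(u^k)=\frac1{p\,(z^k)^{p-1}(s^k-z^k)^2}.
\]
Differentiating again shows that
\begin{equation}\label{sign}
h_k''(u^k)\ \text{ has the sign of }\ z^k-\tfrac{p-1}{p+1}s^k .
\end{equation}
Since $z^k\leq\varepsilon<s^k/3$ and $p\geq2$, all $h_k''$ are negative. The solutions of (\ref{z}) are the interior stationary points, so there is exactly one. It is smooth in $s$ by the implicit function theorem, and the envelope theorem gives the gradient.

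3) For fixed $z$, the cost $\sum_k1/(s^k-z^k)$ is convex in $a$, with partial derivatives $(w^k/y^k)^2$. Thus (\ref{kkt}) says that $a$ minimizes it over $\mathcal A$. This cost is at most $\Phi$ everywhere and equals $\Phi$ at $a$, so $a$ minimizes $\Phi$. In the setting of part 2), $\Phi$ has the same partial derivatives, which makes (\ref{kkt}) necessary.

\section{Proof of Lemma 2}
For $a\in\mathcal A$ we have $b^k-a^k\geq\sigma>5\varepsilon$. By Lemma 1, the map $a\mapsto((w^k/y^k)^2)_k$, evaluated at $s=b-a$, is continuous. Condition (\ref{kkt}) is the variational inequality for this map on $\mathcal A$. A variational inequality with a continuous map on a nonempty compact convex set has a solution \cite[Corollary 2.2.5]{FP}.

We prove (\ref{lip}) for arbitrary solutions $a$ and $a'$ at $b$ and $b'$. Taking $b=b'$ then gives uniqueness. Write $\Delta s=s-s'$, and similarly for the other quantities.

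\emph{Step 1: water levels.} Let $g(x)=x+\theta x^{-\alpha}$, so that $s^k=g(y^k)$. The function $g$ is convex, and $g'(y^k)=1-\alpha z^k/y^k>0$. Hence it increases on $[y^k,\infty)$. Put $\zeta=\theta t^{-\alpha}$ and
\[
\ell^k=g(w^kt)=w^kt+\zeta(w^k)^{-\alpha}.
\]
By (\ref{kkt}), $s^k\leq\ell^k$, with equality if $a^k>0$. Therefore $s^k=\min\{b^k,\ell^k\}$, and the positive and negative parts satisfy $(\Delta s^k)_\pm\leq(\Delta b^k)_\pm+(\Delta\ell^k)_\pm$. Every vector $x$ satisfies $\|x\|_1=2\sum_k(x^k)_\pm\mp\sum_kx^k$, and here $\sum_k\Delta s^k=\sum_k\Delta b^k$. It follows that
\begin{equation}\label{E}
\|\Delta s\|_1\leq\|\Delta b\|_1+2E,\qquad E=\min\Big\{\sum_k(\Delta\ell^k)_+,\ \sum_k(\Delta\ell^k)_-\Big\}.
\end{equation}
If $\varepsilon=0$, then $\Delta\ell^k=w^k\Delta t$, so $E=0$ and we are done. Assume from now on that $\varepsilon>0$ and $E>0$.

\emph{Step 2: the loss of order preservation.} By symmetry, assume $\Delta\zeta\geq0$. Some $j$ has $\Delta\ell^j<0$, that is, $\Delta t<-\Delta\zeta\,(w^j)^{-1-\alpha}$. By (\ref{eta}), $(w^k/w^j)^{1+\alpha}\geq(1-\eta)^{3/2}\geq1-3\eta/2$. Hence, for every $k$,
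\[
\Delta\ell^k\leq\Delta\zeta\,(w^k)^{-\alpha}\big(1-(w^k/w^j)^{1+\alpha}\big)\leq\frac{3\eta}2\,\frac{\Delta\zeta}{\zeta}\,z^k ,
\]
where we used $\zeta(w^k)^{-\alpha}=\theta(w^kt)^{-\alpha}\leq z^k$.

Let $X=\max_k|\Delta\log y^k|$. From (\ref{z}) and (\ref{kkt}), $|\Delta\log\theta|\leq\alpha X$ and $|\Delta\log t|\leq X$. Thus $\Delta\zeta/\zeta\leq\Delta\log\zeta\leq2\alpha X$. Since $\|z\|_1\leq\varepsilon K^{1-1/p}$, we obtain
\begin{equation}\label{E2}
2E\leq6\alpha\,\eta K^{1-1/p}\,\varepsilon X .
\end{equation}

\emph{Step 3: the bound on $X$.} This step does not use the sign of $\Delta\zeta$, so by symmetry we may assume that $\Delta\log y^j=X$ for some $j$. We claim that $j$ can be chosen with $\Delta a^j\geq0$.

Suppose that $\Delta a^j<0$. Then class $j$ is used in $a'$, and (\ref{kkt}) gives $\Delta\log t\geq X$. Some class $i$ has $\Delta a^i>0$. It is used in $a$, so $\Delta\log y^i\geq\Delta\log t\geq X$. We may therefore replace $j$ by $i$.

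For such a $j$, we have $\Delta y^j\geq(\sigma-\varepsilon)(e^X-1)\geq(\sigma-\varepsilon)X$. Also, $|\Delta z^j|\leq\varepsilon|\Delta\log z^j|\leq2\alpha\varepsilon X\leq4\varepsilon X$. Hence
\[
\|\Delta b\|_1\geq\Delta b^j=\Delta y^j+\Delta z^j+\Delta a^j\geq(\sigma-5\varepsilon)X .
\]
Thus $\varepsilon X\leq\frac{\delta}{1-5\delta}\|\Delta b\|_1$. Together with (\ref{E}) and (\ref{E2}), this proves (\ref{lip}).

\section{Proofs of Theorem 1 and Proposition 1}
1) Let $\mathbf P=(P_n)_n$ and $\mathcal L=\{\lambda:0\leq\lambda^k\leq\Theta^k\mathbf P\ \ \forall k\}$. We have $R^k\Theta^k\mathbf P=\Theta^k\mathbf P-\mathbf P$. So for $\lambda\in\mathcal L$, the vectors $b_n$ in (\ref{iter}) satisfy $b_n^k\geq\sigma_n+P_n$, and $\lambda^+=R\lambda+a$ lies in $\mathcal L$.

For two points of $\mathcal L$, we have $\sum_n\|\Delta b_n\|_1\leq r\|\Delta\lambda\|_1$. Lemma 2 then gives $\|\Delta\lambda^+\|_1\leq q\|\Delta\lambda\|_1$, and $q<1$ by (\ref{cond}). Hence (\ref{iter}) has a unique fixed point in $\mathcal L$, and the iterates converge to it.

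A point is fixed if and only if $\lambda=\Theta a$ for a feasible profile $a$ that satisfies (\ref{kkt}) at $s=\mu-\lambda$. By Lemma 1, these profiles are exactly the RNEs. This proves part 1). Since $a=\lambda^+-R\lambda$, it also proves Proposition 1.

2) The function $\Phi_n$ is symmetric. It is strictly convex, being an attained maximum of strictly convex functions. So the robust best response $a_n$ is unique.

Suppose that $a_n^i>0$ and $s_n^i<s_n^j$. Since $\nu^i_{nn}=\nu^j_{nn}$, moving a little traffic from $i$ to $j$ replaces $s_n$ by a proper convex combination of $s_n$ and the vector with these two entries exchanged. This strictly lowers $\Phi_n$, a contradiction. Hence $a_n$ satisfies (\ref{kkt}) with $y=s$, and it is the nominal best response. The two games have the same best responses, so part 1) with $\delta=0$ completes the proof.

\section{Proof of Theorem 2}
1) Use the network of Section V-A with $w=1+\eta/2$, for which $1-w^{-2}\leq\eta$. Give every node the radius $\varepsilon=37/\Gamma\leq1/3$. Define $t$ by
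\[
t^{\alpha p}=M_1+M_2w^{-\alpha p},\qquad\text{so that}\quad 1<t^{\alpha p}<K .
\]
Put $(y_0,y_1,y_2)=(1,t,wt)$, $\theta=2^{-1/p}\varepsilon$ and $z_i=\theta y_i^{-\alpha}$. Choose $s_i(0)=y_i+z_i$ in (\ref{slack}). Then (\ref{z}) holds, and $s_i(0)>1\geq3\varepsilon$. By Lemma 1, $z$ is the worst-case error at $\xi=0$.

For $\xi$ near zero, the worst-case slack $y(\xi)$ is smooth. By uniqueness, it depends only on the type. Let
\[
H(\xi)=\log\frac{y_2(\xi)}{w\,y_1(\xi)},\qquad H(0)=0 .
\]
This function does not depend on $P$. We show below that $H'(0)<0$.

Granting this, take $P$ small. Then $\sigma_n>1$, so $\delta<37/\Gamma$. Since $y_0(0)=1<t$, type 0 does not attain the maximum in (\ref{kkt}) for $|\xi|\leq P/2$. That maximum is attained by type 1 at $\xi=P/2$, by type 2 at $\xi=-P/2$, and by both at $\xi=0$. Hence $a(P/2)$, $a(-P/2)$ and $a(0)$ are RNEs.

It remains to estimate $H'(0)$. At $\xi=0$, let $g_i=(\log y_i)'$, $\vartheta=(\log\theta)'$ and $D_i=y_i-\alpha z_i$. Then $0<D_0<D_1$, $D_2\geq wD_1$ and $z_0>z_1>z_2$. Differentiating $s_i=y_i+\theta y_i^{-\alpha}$ and the formula for $\theta$ in (\ref{z}) gives
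\[
s_i'=D_ig_i+z_i\vartheta,\qquad\vartheta=\alpha\sum_i\pi_ig_i,\qquad
(\pi_0,\pi_1,\pi_2)=\Big(\frac12,\frac{M_1}{2t^{\alpha p}},\frac{M_2}{2(wt)^{\alpha p}}\Big).
\]
We eliminate the $g_i$, and use (\ref{slack}) and $\alpha p>2$:
\[
\vartheta\Big(1+\alpha\sum_i\frac{\pi_iz_i}{D_i}\Big)
=\frac\alpha2\Big(-\frac\beta{D_0}-\frac1{t^{\alpha p}D_1}+\frac{w^{2-\alpha p}}{t^{\alpha p}D_2}\Big)\leq-\frac{\alpha\beta}{2D_0}.
\]
The $\pi_i$ sum to one, so the bracket on the left is positive and at most $1+\alpha z_0/D_0=1/D_0$. Therefore $\vartheta\leq-\alpha\beta/2=-\beta/(p-1)$. Consequently,
\begin{align*}
H'(0)=g_2-g_1&=\frac{w^2}{M_2D_2}+\frac1{M_1D_1}+\vartheta\Big(\frac{z_1}{D_1}-\frac{z_2}{D_2}\Big)\\
&\leq\frac1{D_1}\Big[\frac w{M_2}+\frac1{M_1}-\frac{\beta}{p-1}\Big(1-\frac1w\Big)z_1\Big].
\end{align*}
We have $w\leq3/2$, $M_2\geq K/3$, $M_1\geq K/4$ and $1-1/w\geq\eta/3$. Moreover, $z_1=\varepsilon(2t^{\alpha p})^{-1/p}\geq\varepsilon K^{-1/p}/\sqrt2$. Thus
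\[
KD_1H'(0)\leq\frac{17}2-\frac{\varepsilon\Gamma}{3\sqrt2}=\frac{17}2-\frac{37}{3\sqrt2}<0 .
\]

2) The lower bound is Theorem 1. For $\Gamma\geq111$, the upper bound follows from $37/\Gamma\leq112/(1+\Gamma)$. For $\Gamma<111$, it follows from $\delta^*\leq1$.

\section{Proof of Theorem 3}
Write $F(s,z)=\sum_{i=0}^21/(s_i-z_i)$. For $p=2$, (\ref{z}) says that $z_i(s_i-z_i)^2=\theta$ for all $i$.

\emph{Step 1: a slack vector with two worst-case errors.} Let $\bar s=(c,61,61)$ with $60<c<61$, let $\varepsilon\in[24,39]$, and let $z$ be a maximizer.

If $z_0<z_i$ for some $i\in\{1,2\}$, exchanging these errors preserves the sum of the two denominators and spreads them apart. This increases $F$, so $z_0\geq z_1,z_2$. If $z_i\geq61/3$ for some $i\in\{1,2\}$, then $z_0>c/3$. By (\ref{sign}), $h_0''+h_i''>0$, which is impossible at a maximum. Hence $z_1,z_2<61/3$. Since $x(61-x)^2$ is strictly increasing on $[0,61/3]$, we also have $z_1=z_2$.

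We claim that for $c$ close enough to $61$, no maximizer for any $\varepsilon\in[24,39]$ has $z_0=25$. Otherwise, passing to a limit gives a maximizer $(25,x,x)$ for the slack $(61,61,61)$, with $x\leq61/3$ and
\[
x(61-x)^2=25\cdot36^2=16\cdot45^2 .
\]
Then $x=16$, the squared radius is $1137=3\cdot379$, and the value of $F$ is $1/36+2/45=13/180$. The constant error of the same norm has the value $3/(61-\sqrt{379})$. This is larger, because $13^2\cdot379=64051>64009=253^2$. The claim follows.

Fix such a $c$. Consider the set of $\varepsilon\in[24,39]$ that admit a maximizer with $z_0\leq25$, and the set that admit one with $z_0\geq25$. These sets are closed and cover the interval. The first contains $24$. The second contains $39$, because $39^2-2(61/3)^2>25^2$. So they have a common point $\varepsilon$, which we fix.

By the claim, the compact set $Z$ of maximizers for this $\varepsilon$ has more than one element. Each element is determined by $z_1$. Let $A$ and $B$ be the largest and the smallest value of $z_1$ on $Z$. Then $B<A<61/3$.

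\emph{Step 2: two equilibria.} For small $h>0$, use the network of Section V-A with this radius at every node, and with
\[
w=1+h,\quad P=(A-B)h,\quad s(0)=(c,\,61-dh,\,61+dh),\quad 2d=61-\tfrac32(A+B).
\]
By (\ref{slack}), $s(\pm P/2)=\bar s+hv_\pm+O(h^2)$, where
\[
v_\pm=\big(\mp\tfrac12\beta(A-B),\,-e_\pm,\,e_\pm\big),\qquad2e_\pm=2d\pm(A-B).
\]

Fix a sign, and let $z(h)$ be a maximizer at $s=s(\pm P/2)$. Its limit points as $h\to0$ lie in $Z$. We identify them by Danskin's argument \cite{Danskin}. For each $z'\in Z$,
\[
F(s,z(h))-F(\bar s,z(h))\geq F(s,z')-F(\bar s,z').
\]
Dividing by $h$ shows that every limit point maximizes over $Z$ the derivative of $F(\cdot,z)$ at $\bar s$ in the direction $v_\pm$. Since $z_1=z_2$ on $Z$, this derivative is $\pm\beta(A-B)/(2(c-z_0)^2)$. Hence $z_1(h)$ and $z_2(h)$ tend to $B$ for the plus sign, and to $A$ for the minus sign. Denote this limit by $z_*$.

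The mean value theorem, applied to $s_i=y_i+\theta/y_i^2$, gives
\[
s_2-s_1=\Big(1-\frac{2z_*}{61-z_*}+o(1)\Big)(y_2-y_1),\qquad\text{and so}\qquad
\frac{y_2/y_1-1}h\longrightarrow\frac{2e_\pm}{61-3z_*}.
\]
For the plus sign, $2e_+=61-3B-(A-B)/2$. The limit is below one, so $y_2/w<y_1$ for small $h$. For the minus sign, $2e_-=61-3A+(A-B)/2$. The limit exceeds one, so $y_2/w>y_1$.

In both cases $y_0<y_1$ for small $h$, because $c<61$ and $z_0\geq z_1$ on $Z$. Thus (\ref{kkt}) holds at $a(P/2)$ and at $a(-P/2)$, and both are RNEs by Lemma 1. For small $h$, all slacks at all profiles lie in $(60,62)$. Hence $\delta<39/60<2/3$, which proves part 1).

\emph{Step 3: the matrix $\Upsilon$.} If $\eta=r$, then $L=1$ and there are three nodes. Node $j$ is affected only by node $j-1$, through class $j$, with $\nu^j_{jj}\nu^j_{j,j-1}=r/(1-r)^2$. For $r\leq1/4$,
\[
|\Upsilon_{j,j-1}|\leq\frac49\cdot\frac2{60^3}<\frac2{62^3}\leq\Upsilon_{jj}.
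\]
So $\Upsilon$ is strictly diagonally dominant with a positive diagonal, and it is a $P$-matrix.

\section{Proof of Theorem 4}
\emph{Step 1: linearization.} Let $\nu_n$ be the common value of $\nu^k_{nn}$, and let $I_n$ be the set of classes that node $n$ uses at the RNE. Let $\Pi_n$ be the orthogonal projection onto the space $V_n$ of vectors that are supported on $I_n$ and sum to zero.

By part 2) of Theorem 1, the classes in $I_n$ have equal slacks. The Hessian $H_n$ of $\Phi_n$ at the RNE is therefore invariant under permutations of $I_n$, so $\Pi_nH_n=c_n\Pi_n$ for a scalar $c_n$. The function $\Phi_n$ lies above the cost with the error frozen, and touches it at the RNE. Hence $H_n\succeq\mathrm{diag}(2/(y_n^k)^3)$ and $c_n>0$. If $|I_n|=1$, then $\Pi_n=0$, and we set $c_n=1$.

By continuity and nondegeneracy, near the RNE the response $a_n^+$ has support $I_n$ and solves
\[
\Pi_n\big[-\nu_n\nabla\Phi_n(\mu_n-\nu_na_n^+-f_n)+\tau(a_n^+-a_n)\big]=0 .
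\]
It is smooth by the implicit function theorem. The range of the Jacobian lies in $V=\prod_nV_n$, so it suffices to consider $v\in V$. Such a perturbation changes $f_n$ by $(\Theta v)_n-\nu_nv_n$. The Jacobian therefore acts by
\begin{equation}\label{jac}
v_n^+=v_n-\kappa_n\Pi_n(\Theta v)_n,\qquad\kappa_n=\frac{\nu_nc_n}{\nu_n^2c_n+\tau}\in(0,1].
\end{equation}

\emph{Step 2: stability.} Suppose that (\ref{jac}) has an eigenvalue $\omega$ with $|\omega|\geq1$, with complex eigenvector $v$. Put $l=\Theta v\neq0$ and $x=Rl$, so that $l=v+x$. Let $\gamma_n=(\omega-1)/\kappa_n$. From $|1+\kappa_n\gamma_n|\geq1$, we get
\[
|1+\gamma_n|^2\geq1+(1-\kappa_n)|\gamma_n|^2\geq1 .
\]
The eigenvalue equation reads $(1+\gamma_n)v_n=-\Pi_nx_n$. Hence
\[
l_n=\frac{\gamma_nx_n+(I-\Pi_n)x_n}{1+\gamma_n}.
\]
The map $I-\Pi_n$ averages the coordinates in $I_n$ and fixes the others, so it is nonexpansive in $\ell_1$. Thus $\|l_n\|_1\leq G_n\|x_n\|_1$, where $G_n=(1+|\gamma_n|)/|1+\gamma_n|$. Since $\|x\|_1\leq r\|l\|_1$, we must have $r\max_nG_n\geq1$.

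Now $1+|\gamma_n|\leq2+|1+\gamma_n|$ gives $G_n\leq3$, which is a contradiction for $r<1/3$. For $\kappa_n<1$, the Cauchy--Schwarz inequality gives $G_n^2\leq1+1/(1-\kappa_n)$. This bound tends to $2$ as $\tau\to\infty$, which is a contradiction for $r<1/\sqrt2$ and large $\tau$.

\emph{Step 3: instability.} Fix $0<\bar r<r$, and let $L$ be a multiple of $8$ with $\bar r+\bar r^L\leq r$. The nodes are the pairs $(j,g)\in\mathbb Z_K\times\mathbb Z_L^2$, and $e_1,e_2$ are the unit vectors of $\mathbb Z_L^2$. The routing at $(j,g)$ is as follows.
\begin{itemize}
\item Class $j$ moves to $(j,g+e_1)$ with probability $\bar r$.
\item A class $k\neq j$ returns to $(j,g)$ with probability $\bar r^L$, and moves to $(k,g+e_2)$ with probability $\bar r(1-\bar r^L)$.
\end{itemize}
Then $r$ is a routing bound. All $\nu^k_{nn}$ equal $\nu=1/(1-\bar r^L)$, so the network is balanced.

Given a number $\bar s>0$, choose a small common demand, and service rates for which the uniform profile has all slacks equal to $\bar s$. Take $\varepsilon_n=\delta\sigma_n$. By Theorem 1, the uniform profile is the unique RNE. It is nondegenerate because it uses every class. By symmetry, all $c_n$ equal some $c\geq2/\bar s^3$, and all $\kappa_n$ equal some $\kappa$.

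Let $u_1$ and $u_2$ be $L$th roots of unity, and let $\chi(g)=u_1^{-g_1}u_2^{-g_2}$. Define $v$ at node $(j,g)$ to be $\chi(g)$ in class $j$ and $-\chi(g)/(K-1)$ in every other class. At that node, $\Theta v$ equals $-\nu\chi(g)/(K-1)$ in each class $k\neq j$. The nodes $(j',g-e_2)$ with $j'\neq j$ together send it $-\bar ru_2\chi(g)$ in class $j$. The flow equation for class $j$ is therefore solved by $Q\chi(g)$, where
\[
Q=\frac{1-\bar ru_2}{1-\bar ru_1}.
\]
Subtracting the mean over the classes gives $\Pi_n(\Theta v)_n=\Lambda v_n$, with $\Lambda=(1-1/K)Q+\nu/K$. Hence $1-\kappa\Lambda$ is an eigenvalue of (\ref{jac}).

If $r>1/3$, take $\bar r>1/3$, $u_1=1$ and $u_2=-1$. Then $Q>2$, so $\Lambda/\nu>2$ for large $K$ and $L$. For any given $\tau$, we have $\kappa\to1/\nu$ as $\bar s\to0$. The eigenvalue is then below $-1$ for small $\bar s$.

If $r>1/\sqrt2$, take $\bar r>1/\sqrt2$, $u_2=e^{\mathrm i\pi/4}$ and $u_1=e^{-\mathrm i\pi/4}$. Then
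\[
\mathrm{Re}\,Q=\frac{1-\sqrt2\,\bar r}{|1-\bar ru_1|^2}<0 ,
\]
so $\mathrm{Re}\,\Lambda<0$ for large $K$. The eigenvalue has real part above one for every $\kappa>0$, and hence for every $\tau\geq0$.

\end{document}
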